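# Backup Allocation against k Edge Failures: An O(√k log k)-Approximation for Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the backup allocation problem we are given a provisioned primary network. We must reserve backup capacity, at linear cost, so that after any $k$ edge failures each failed primary edge can be rerouted on a single path. Chekuri, Gupta, Kumar, Naor and Raz gave a $4\mathrm{e}k$-approximation.

We give a randomized $O(\sqrt{k}\log k)$-approximation for $k\ge2$. Its expected running time on a network with $m$ edges is $m^{O(\sqrt k)}$, which is polynomial for every fixed $k$. When $k$ is part of the input, we obtain the ratio $\varepsilon k+O(\sqrt k\log k)$ in expected polynomial time for every fixed $\varepsilon>0$, and the ratio $2\mathrm{e}(k+9)$ deterministically. Under the Almost-Exponential Time Hypothesis, no deterministic algorithm running in time polynomial in both $m$ and $k$ achieves the ratio $2^{(\log k)^{1-\varepsilon}}$.

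**Key Words.** Network design, Link failure, Local restoration, Approximation algorithm, Randomized rounding.

## 1. Introduction

A network that restores traffic locally replaces a failed link by a path between the two ends of that link. Capacity for these paths is reserved in advance. Since few links fail at once, different paths can share a reservation, and the cost of the design depends on how well this sharing is exploited.

Chekuri et al. [7] formalized this as the *backup allocation* problem and gave a $4\mathrm{e}k$-approximation for $k$ failures, where $\mathrm e=2.718\ldots$. They buy a subgraph in which every failed edge keeps a detour, and multiply its capacities by $k$. In their analysis the factor $k$ is hard to avoid. A failure may destroy all but one of the backup edges in a cut, and the last edge must then carry $k$ demands. We obtain a ratio sublinear in $k$ and independent of the size of the network.

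### 1.1. Models and Results

*Backup allocation.* The base network is a connected undirected graph $G=(V,E)$ with $m$ edges, where parallel edges are allowed. A unit of capacity on edge $a$ costs $c_a\ge0$. Each primary edge $e\in E^p\subseteq E$ has a demand $u(e)>0$.

A vector $b\in\mathbb R_{\ge0}^E$ is a *backup* if the following holds for every $F\subseteq E$ with $|F|\le k$. Each $e\in F\cap E^p$ has a path $P_F(e)\subseteq E\setminus F$ between its ends, and
$$\sum_{e\in F\cap E^p:\ a\in P_F(e)}u(e)\le b_a\qquad\text{for all }a\in E.$$
The goal is to minimize $c\cdot b$. This is the model of [7]. In particular, backup capacity may be placed on a primary edge, and it is lost when that edge fails. Our algorithms output $b$, and the paths for a given $F$ can then be computed in polynomial time.

*A sublinear ratio.* Our main result is Theorem 3.8. For $k\ge2$ and every integer $r\ge1$, it gives the ratio
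$$O\big(k/r+\sqrt k\log k\big)$$
in expected time $m^{O(r)}$. The hidden constants are absolute, and only the running time is random. Taking $r=\lceil\sqrt k\rceil$ gives $O(\sqrt k\log k)$. Taking $r$ constant gives $\varepsilon k+O(\sqrt k\log k)$ in expected polynomial time.

*An explicit ratio.* The constants in Theorem 3.8 are large. Theorem 3.5 gives a simpler deterministic polynomial time algorithm with ratio $2\mathrm e(k+9)$, which is below $4\mathrm ek$ for all $k\ge10$. We claim no improvement for $k\le 9$.

*Hardness.* Theorem 4.1 assumes the Almost-Exponential Time Hypothesis. It rules out a constant or polylogarithmic ratio in deterministic polynomial time when $k$ is part of the input.

The main result has two ingredients. First, after $k$ failures in a network that $k$-connects every demand, all poorly connected demands cross the same bottleneck. Restoration therefore reduces to one single-commodity flow, and cut constraints give a good linear program. Second, these constraints can be rounded with a loss that depends only on $k$.

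### 1.2. Related Work

We know of no earlier improvement of the ratio in [7]. Brightwell, Oriolo and Shepherd [2] studied resilient reservations for one source and one sink. Chen et al. [10] and Chekuri and Jain [8] rounded cut relaxations for other fault-tolerant design problems, losing factors polylogarithmic in the size of the network.

Our proofs adapt several known ideas:

- The capacity scaling is that of [7].
- Lemma 2.1 uses the potential argument developed for light spanners [6], [1], [15].
- Lemma 2.3 is a truncated form of the vertex sparsifiers of [16] and [12]. It uses the random assignment of Calinescu, Karloff and Rabani [3].
- Repeated halving with repair follows the pattern of quasi-uniform sampling [19], [5].
- Rounding inside the ellipsoid method goes back to Carr et al. [4].
- The hardness gadget is modeled on the reduction of Chestnut and Zenklusen [11] for flow interdiction.

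The strong thin tree theorem [18] also controls all cuts with no loss in the size of the graph. It bounds cuts from above, whereas we need lower bounds, and we do not use it.

### 1.3. Paper Organization

Section 2 solves an auxiliary rounding problem, and Section 3 applies it to backup allocation. Section 4 proves the hardness result. A metric lemma is proved in Appendix A.

We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $\delta_W(S)=\delta(S)\cap W$. The indicator vector of $W$ is $\chi_W$. For weights $p$ on vertex pairs, $p(S)$ is the total weight of the pairs separated by $S$. A set $S$ *splits* $C$ if it separates two vertices of $C$. Instances are assumed feasible, so $k<m$, and $\mathsf{OPT}$ is the optimal cost. Running times omit factors polynomial in the input length.

## 2. Rounding Cut Requirements

In this section we are given $G$ and $c$, a set $W\subseteq E$ of edges already bought, a vector $x\in[0,1]^E$ vanishing on $W$, and an integer $\Delta\ge2$. We also have a list of terminal pairs, each inside one component of $(V,W)$. A pair $e=\{s,t\}$ has a requirement $f_e:2^V\to[0,\Delta]$, which vanishes on sets that do not separate $s$ from $t$. Its values are rationals of polynomial size. We assume two properties.

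- **(R1)** If $S'$ separates $s$ from $t$ and $\delta_W(S')\subseteq\delta_W(S)$, then $x(\delta(S'))\ge f_e(S)$.
- **(R2)** Given $e$ and nonnegative weights $p$ on vertex pairs, an oracle finds a set $S$ with $p(S)<f_e(S)$ if there is one.

We want a set $Z\supseteq W$ of additional cost $O(c\cdot x)$ with $|\delta_Z(S)|=\Omega(f_e(S)/\log\Delta)$ for all $e$ and $S$. We first replace $x$ by weighted paths, and then round the path weights one bit at a time.

Both steps use the following lemma, which says that a tree is almost straight at most places and scales. A *scale* is a number $2^i$ with $i\in\mathbb Z$. We regard a graph with edge lengths as a metric space in which each edge is a segment.

**Lemma 2.1.** *Let $\Gamma$ be a connected graph with positive edge lengths, let $T$ be a tree of length $L$ in $\Gamma$, and let $0<\eta<1$. There are a finite union of segments $\Sigma\subseteq\Gamma$ and finite sets $N_\tau\subseteq\Gamma$, one for each scale $\tau$, with*
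$$\operatorname{length}(\Sigma)+\sum_\tau\tau|N_\tau|=O(\eta^{-3}L)$$
*and the following properties. Call a vertex of $T$ $\tau$-regular if its distance from $N_\tau$ exceeds $\eta\tau$.*

*(a) Two $\tau$-regular vertices at distance $d\le\tau$ are joined in $\Sigma$ by a path of length at most $d+\eta\tau$.*

*(b) A set of $\tau$-regular vertices of diameter at most $\tau$ can be covered by $O(1/\eta)$ balls of radius $\eta\tau$.*

### 2.1. Replacing x by Paths

We begin by merging the components of $W$ that $x$ connects well.

**Lemma 2.2.** *In polynomial time we can find $W'\supseteq W$ with $c(W'\setminus W)\le2c\cdot x$ such that any two components of $(V,W')$ are separated by a set $S$ with $\delta_{W'}(S)=\emptyset$ and $x(\delta(S))<1$.*

*Proof.* Contract $W$ and run the moat-growing algorithm of Goemans and Williamson [13], with a cluster $S$ active if and only if $x(\delta(S))\ge1$. The dual variables form a packing under the costs and are positive only on active clusters. Hence their sum is at most $c\cdot x$.

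Next, while some inactive cluster, past or present, is left by exactly one forest edge, delete that edge. Now no inactive cluster is a leaf of the remaining forest. The degree count of [13] bounds the cost of this forest by twice the dual sum. Add the forest to $W$ to obtain $W'$.

Take two vertices in different components of $W'$. If their final clusters differ, either cluster serves as $S$. Otherwise their forest path lost an edge. The cluster responsible for the first such deletion was crossed exactly once by the path, and it serves as $S$. □

From now on, *component* means component of $(V,W')$. For a component $C$, let $\lambda_C(S)$ be the minimum of $x(\delta(S'))$ over the sets $S'$ that agree with $S$ on $C$ and split no other component. By (R1), $f_e(S)\le\min\{\Delta,\lambda_C(S)\}$ for every terminal pair $e$ in $C$.

**Lemma 2.3.** *For some $\alpha=O(\log\Delta)$ there are nonnegative weights $p_C$ on the vertex pairs of each component $C$ such that*

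*(i) $p_C(S)\ge\min\{\Delta,\lambda_C(S)\}$ whenever $S$ splits $C$;*

*(ii) all the $p_C$, viewed as demands, can be routed together fractionally within capacities $\alpha(x+\chi_{W'})$.*

*Proof.* Fix positive edge lengths $\ell$, with shortest path metric $d$. By linear programming duality, it suffices to find, for each such $\ell$, weights satisfying (i) whose total $d$-length is at most $\alpha\,\ell\cdot(x+\chi_{W'})$.

*Dividing the budget.* Contract the components and take a rooted Gomory–Hu tree for the capacities $x$. Let $U_C\subseteq V$ be the union of the components in the subtree of $C$. By Lemma 2.2, $x(\delta(U_C))<1$. By the minimum cut property,
$$x(\delta(U_C))\le x(\delta(U))\quad\text{for every union of components }U\text{ with }C\subseteq U\subseteq U_C.\tag{2.1}$$

Fix a vertex $o_C$ in each $C$, and let $L_C$ be the total length of the edges of $W'$ in $C$. When discussing $C$, put $\bar v=v$ for $v\in C$, and $\bar v=o_{C'}$ if $v\in U_{C'}$ for a child $C'$ of $C$. Let $h(v)=d(\bar v,C)$ and $h^+(v)=\max\{h(v)-2L_C,0\}$. For an edge $a=uv$ inside $U_C$, define
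$$d^C_a=d(\bar u,\bar v)-|h^+(u)-h^+(v)|\ \ge 0.$$
We claim that
$$\sum_C\ \sum_{a\text{ inside }U_C}x_ad^C_a\le\ell\cdot x+3\ell(W').\tag{2.2}$$

Process the components from the leaves up, at $C$ moving all vertices of $U_C$ to $o_C$. Let $\Phi$ be the sum over edges $a$ of $x_a$ times the distance between the current positions of the ends of $a$. Initially $\Phi\le\ell\cdot x$, and $\Phi$ stays nonnegative.

At $C$, an edge $uv$ inside $U_C$ shrinks by $d(\bar u,\bar v)$. An edge leaving $U_C$ at $u$ grows by at most $h^+(u)+3L_C$. Apply (2.1) to $\{v\in U_C:h(v)\le t\}$. It shows that the leaving edges with $h(u)>t$ weigh no more than the inside edges crossing level $t$. Integrating over $t>2L_C$, we find that $\Phi$ drops by at least $\sum_ax_ad_a^C-3L_C$. This proves (2.2).

*Hubs.* Fix $C$ with at least two vertices. Apply Lemma 2.1 in $(G,\ell)$, with $\eta=1/32$, to a spanning tree of $C$ in $W'$. Let $J$ be a sufficiently large constant multiple of $\Delta$.

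For each scale $\tau$, choose a *net*, that is, a maximal subset of $C$ with pairwise distances greater than $\tau$. A net point is *crowded* if more than $J$ net points lie within $8\tau$ of it. The *hubs* are a maximal set of crowded points with pairwise distances greater than $16\tau$.

A ball of radius $\tau/2$ contains at most one net point. By Lemma 2.1(b), only $O(1)$ of the net points within $8\tau$ of a hub are $16\tau$-regular. At most $|N_{16\tau}|$ net points in total are not $16\tau$-regular. So there are at most $2|N_{16\tau}|/J$ hubs.

At each scale, take a spanning forest of the graph that joins hubs at distance at most $39\tau$. Let $Y$ be the union of these forests. Its length is $O(L_C/J)$, and hence at most $L_C/\Delta$.

*A random map $\phi:U_C\to C$.* Choose $\beta\in[1,2]$, $\gamma\in[2,3]$ and an order of $C$, uniformly and independently. Let $\phi$ be the identity on $C$. For $v\notin C$, let $\tau$ be the least scale that is at least $\beta h(v)$, and use the first rule that applies.

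1. If $\tau\ge L_C$, set $\phi(v)=o_C$.
2. If a hub of scale $\tau$ lies within $(\gamma+16)\tau$ of $\bar v$, take the nearest such hub.
3. Take the first net point of scale $\tau$ within $\gamma\tau$ of $\bar v$.

Some net point lies within $h(v)+\tau\le2\tau$ of $\bar v$, so $\phi$ is well defined. With ties broken consistently, $\phi(v)$ depends only on $\bar v$. Always $d(\bar v,\phi(v))=O(h(v))$.

Call an edge $a=uv$ inside $U_C$ *absorbed* if $\phi(u)$ and $\phi(v)$ are equal or connected in $Y$. We claim that
$$\mathbb E\big[d(\phi(u),\phi(v))\,\mathbf 1\{a\text{ is not absorbed}\}\big]=O(\log J)\,d^C_a.\tag{2.3}$$
Assume $h(u)\le h(v)$. If $h(u)\ge L_C$, both ends go to $o_C$. If $h(u)<L_C$ and $h(v)>2L_C$, then $d_a^C\ge L_C$, which bounds the diameter of $C$. In the remaining case $d_a^C=d(\bar u,\bar v)$, and we call this number $\zeta$.

If $\zeta\ge h(u)$, the images are always within $O(\zeta)$ of each other. Otherwise they are within $O(h(u))$, and it suffices to show that $a$ fails to be absorbed with probability $O(\log J)\,\zeta/h(u)$.

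The two ends get different scales with probability $O(\zeta/h(u))$. Suppose they get the same scale $\tau<L_C$, and note that $\zeta<h(u)\le\tau$. Exactly one end uses rule 2 with probability at most $\zeta/\tau$. If both use it, their hubs are within $39\tau$, so $a$ is absorbed.

If both can use rule 3, a net point within $2\tau$ of $\bar u$ is not crowded. Then at most $J$ net points lie within $3\tau$ of $\{\bar u,\bar v\}$. Sort them by distance to this pair, as in [3]. The $i$th is the first in the random order to reach the pair, and reaches only one of its members, with probability at most $\zeta/(i\tau)$. Summing over $i$ proves (2.3).

*The weights.* Let $p_C$ be the sum of three terms: weight $1$ on each edge of $W'$ in $C$, weight $\Delta$ on each pair in $Y$, and weight $x_a$ on $\{\phi(u),\phi(v)\}$ for each unabsorbed edge $a=uv$ inside $U_C$.

Let $S$ split $C$. If $S$ separates a pair of $Y$, then $p_C(S)\ge\Delta$. Otherwise consider $S'=\phi^{-1}(S)$, which agrees with $S$ on $C$ and splits no other component. The third term pays for the edges of $\delta(S')$ inside $U_C$. The other edges of $\delta(S')$ weigh less than $1$, and the first term pays for them. This proves (i). By (2.2) and (2.3), the expected total length is $O(\log\Delta)\,\ell\cdot(x+\chi_{W'})$. □

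### 2.2. Random Signs

A *cut metric* is a nonnegative combination of the functions $(u,v)\mapsto|\mathbf 1_S(u)-\mathbf 1_S(v)|$. The next lemma bounds the correlation between random signs and a cut metric chosen after seeing them. We write $z^+=\max\{z,0\}$.

**Lemma 2.4.** *Let $(R,A)$ be a multigraph with costs $c_a\ge0$ and independent uniform signs $\sigma_a\in\{-1,1\}$. Let $g$ be a cut metric on $R$ that depends arbitrarily on $\sigma$. Let $L$ be the length of a minimum spanning tree of $R$ in the metric $d=\mathbb Eg$. For $0<\varepsilon<1$,*
$$\sum_{a\in A}\mathbb E\big[\sigma_ag_a-2(g_a-c_a)^+\big]\le\varepsilon\,c(A)+O(\varepsilon^{-7})L.$$

*Proof.* Identify vertices at $d$-distance zero. Put $o_a=\mathbb E(g_a-c_a)^+$ and $b_a=\mathbb E[\sigma_ag_a]-2o_a$. Then $b_a\le d_a-2o_a\le c_a-o_a$. Call $a$ *bad* if $b_a>\varepsilon c_a$. It suffices to show that the bad edges have total cost $O(\varepsilon^{-7})L$. A bad edge has $c_a>0$, $o_a\le c_a$ and $\varepsilon c_a\le d_a\le2c_a$.

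Let $\Gamma$ consist of the bad edges and a minimum spanning tree $T$. Give each tree edge $f$ the cost $c_f=0$, so that $o_f=d_f$. Give every edge $f$ of $\Gamma$ the length $\ell_f=d_f+o_f$. Then $T$ has length $2L$, distances in $\Gamma$ dominate $d$, and a bad edge satisfies $\varepsilon c_a\le\ell_a\le3c_a$. Apply Lemma 2.1 with $\eta=\varepsilon/1024$. Assign a bad edge $a$ to the scale $\tau$ with $\tau/16<c_a\le\tau/8$.

*Edges with two $\tau$-regular ends.* For such an edge $a$, the set $\Sigma$ contains a simple path $P$ between its ends with $\ell(P)\le\ell_a+16\eta c_a\le4c_a$. Put $X_f=\min\{g_f,c_f\}$. Then
$$g_a=\sum_{f\in P}X_f+\sum_{f\in P}(g_f-c_f)^+-\Big(\sum_{f\in P}g_f-g_a\Big).$$
The second sum and the bracket are nonnegative. Their expectations add up to $\ell(P)-d_a\le o_a+16\eta c_a$. Since $a$ is bad,
$$\sum_{f\in P}\mathbb E[\sigma_aX_f]\ge\varepsilon c_a/2.$$
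Only bad edges $f$ contribute, and their total cost on $P$ is at most $4c_a/\varepsilon$. By the Cauchy–Schwarz inequality,
$$c_a\le16\,\varepsilon^{-3}\sum_{\text{bad }f\subseteq\Sigma}\big(\mathbb E[\sigma_aX_f]\big)^2/c_f.$$
The signs are orthonormal, so Bessel's inequality gives $\sum_a(\mathbb E[\sigma_aX_f])^2\le\mathbb EX_f^2\le c_fd_f$. Thus these edges, over all scales, cost at most $16\varepsilon^{-3}\operatorname{length}(\Sigma)=O(\varepsilon^{-6})L$.

*The other edges.* Let $A_\tau$ be the set of remaining bad edges of scale $\tau$, and suppose it is nonempty. All their ends lie within $\tau/2$ of $N_\tau$. By Lemma 2.1(b), these ends are covered by $n_\tau=O(|N_\tau|/\eta)$ balls of radius $\eta\tau$. Group the ends by ball and choose one representative in each group. Let $g'_a$ be the $g$-distance between the representatives of the ends of $a$. Then $\mathbb E|g'_a-g_a|\le4\eta\tau\le64\eta c_a$.

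Regard $A_\tau$ as a graph on the representatives, with weights $w_a=\sigma_a-\varepsilon/4$. Let $M$ be the edge set of a cut of maximum weight. For the edge set $K$ of any cut, $M\triangle K$ is again a cut. Hence $w(K\setminus M)\le w(K\cap M)$, and so $w(K)\le2|K\cap M|$. Summing over the cuts that make up $g$ gives
$$\sum_{a\in A_\tau}w_ag'_a\le2\sum_{a\in M}g'_a.$$
Replace $g'$ by $g$, use $g_a\le\tau+(g_a-c_a)^+$ on the right, and take expectations. We obtain
$$\varepsilon c(A_\tau)\le\sum_{a\in A_\tau}b_a\le(\varepsilon/2+256\eta)\,c(A_\tau)+2\tau\,\mathbb E|M|.$$
Hence $c(A_\tau)\le8\tau\,\mathbb E|M|/\varepsilon$.

Since $w(M)\ge0$, Hoeffding's inequality and a union bound give $\Pr[|M|\ge j]\le2^{n_\tau}\exp(-\varepsilon^2j/32)$. So $\mathbb E|M|=O(n_\tau/\varepsilon^2)$ and $c(A_\tau)=O(\varepsilon^{-4})\tau|N_\tau|$. The sum over all scales is $O(\varepsilon^{-7})L$. □

### 2.3. The Rounding Algorithm

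**Theorem 2.5.** *There is an absolute constant $\kappa$ such that, under (R1) and (R2), we can find $Z\supseteq W$ with $c(Z\setminus W)=O(c\cdot x)$ and*
$$f_e(S)\le\kappa\log\Delta\cdot|\delta_Z(S)|\qquad\text{for all }e\text{ and }S.$$
*The expected time and number of oracle calls are polynomial.*

*Proof.* Set the costs on $W$ to zero and compute $W'$. Consider the linear program that asks for weights $p_C$, together with a routing as in Lemma 2.3(ii), such that $p_C(S)\ge f_e(S)$ for all terminal pairs $e$ in $C$ and all $S$. It is feasible by Lemma 2.3, and (R2) lets us solve it by the ellipsoid method.

Decompose the routing into polynomially many simple paths and divide their weights by $\alpha$. To the paths of each component $C$, add every edge of $W'$ in $C$ as a one-edge path of weight $1$. The total weighted cost of all paths is at most $5c\cdot x$.

We treat each component separately. Let $\Pi$ be its family of weighted paths, and let $\Pi(S)$ be the weight of the paths whose ends $S$ separates. The *load* of an edge is the weight of the paths of $\Pi$ through it. Initially all loads are at most $3$. We maintain a set $R$ containing the ends of all paths, and a number $\lambda\in[1/4,1]$, such that
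$$\Pi(S)\ge\lambda\ \text{ if }S\text{ splits }R,\qquad\Pi(S)\ge\lambda f_e(S)/\alpha\ \text{ for all }S\text{ and all }e\text{ in }C.\tag{2.4}$$
This holds at first with $R=C$ and $\lambda=1$.

Let $j_0$ be a large absolute constant. Round all weights down to multiples of $2^{-j_1}$, where $j_1\ge j_0$ is $O(\log m)$ and is chosen so that the total loss is at most $1/2$. Every positive value $\Pi(S)$ was at least $1$, so (2.4) now holds with $\lambda=1/2$. For $j=j_1,\dots,j_0+1$, the following two steps turn multiples of $2^{-j}$ into multiples of $2^{-j+1}$. One-edge paths on the same edge are always merged, and paths of weight zero are discarded.

*Breaking.* While an edge $a$ of load at least $1$ lies on a path with two or more edges, break every path through $a$ at both ends of $a$, and add these ends to $R$. Cost and loads do not change, and no value $\Pi(S)$ decreases. If $S$ splits the new $R$ but not the old one, every path through $a$ has a piece whose ends $S$ separates. Thus (2.4) is preserved.

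*Halving.* Put $\theta=j^{-2}$. Let $A$ be the set of paths whose weight is an odd multiple of $2^{-j}$, and let $c_\pi$ be the cost of the path $\pi$. Draw independent signs $\sigma_\pi$ for $\pi\in A$. Consider the vectors $z\in[0,2]^A$ satisfying
$$\sum_{\pi\in A:\ S\text{ separates the ends of }\pi}(\sigma_\pi-z_\pi)\le\theta\,2^j\,\Pi(S)\qquad\text{for all }S.\tag{2.5}$$
The constant vector $2$ is one of them. By duality, the least value of $\sum_\pi c_\pi z_\pi$ equals
$$\max_g\ \sum_{\pi\in A}\big[\sigma_\pi g_\pi-2(g_\pi-c_\pi)^+\big]-\theta\,2^j\langle\Pi,g\rangle.$$
Here $g$ ranges over cut metrics, $g_\pi$ is the distance between the ends of $\pi$, and $\langle\Pi,g\rangle$ is the weighted sum of these distances over all of $\Pi$.

Choose a maximizer for each $\sigma$, and let $d$ be its mean. The cut relaxation of the spanning tree problem has gap at most $2$ [13]. So by (2.4), $R$ has a spanning tree of $d$-length at most $8\langle\Pi,d\rangle$. Apply Lemma 2.4 with $\varepsilon=\theta^2$. Its term $O(j^{28})L$ is at most $\theta2^j\langle\Pi,d\rangle$ when $j>j_0$. Hence the expected least cost is at most $\theta^2c(A)$.

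By symmetry and Markov's inequality, with probability at least $1/4$ we have $\sum_\pi\sigma_\pi c_\pi\ge0$ and (2.5) has a solution with
$$\sum_\pi c_\pi z_\pi\le4\theta^2c(A).\tag{2.6}$$

For $z\in[0,2]^A$, put $\hat z_\pi=2$ if $z_\pi>\theta$, and $\hat z_\pi=0$ otherwise. Form $\Pi_z$ by adding $2^{-j}(\hat z_\pi-\sigma_\pi)$ to the weight of each $\pi\in A$. The new weights are nonnegative multiples of $2^{-j+1}$. Every path of $A$ has weight at least $2^{-j}$, and $z_\pi-\theta\le\hat z_\pi\le2z_\pi/\theta$. This gives two facts.

- If $z$ satisfies (2.5) for a set $S$, then $\Pi_z(S)\ge(1-2\theta)\Pi(S)$.
- If $z$ satisfies (2.6) and $\sum_\pi\sigma_\pi c_\pi\ge0$, then $\Pi_z$ costs at most $1+8\theta$ times as much as $\Pi$.

We need not separate (2.5) exactly. Draw signs with $\sum_\pi\sigma_\pi c_\pi\ge0$, and run the ellipsoid method on (2.5) and (2.6). At a candidate $z\in[0,2]^A$ satisfying (2.6), test whether $\Pi_z$ satisfies (2.4) with $(1-2\theta)\lambda$ in place of $\lambda$. This takes a minimum cut computation and calls to (R2). If it does, accept $\Pi_z$. If not, the violated set also violates (2.5) and gives a cutting plane. If the system turns out to be infeasible, draw new signs. The expected number of attempts is constant.

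*The output.* The series $\sum j^{-2}$ converges. For large $j_0$, therefore, $\lambda$ stays at least $1/4$ and the cost grows by a constant factor.

Before each halving, an edge on a path with two or more edges has load below $1$, and a halving at most quadruples a weight. Once an edge lies on no such path, round $j$ adds at most $3\cdot2^{-j}$ to its load. So all loads remain at most $7$.

Let $Z$ consist of $W$ and the edges of the surviving paths of all components. Each surviving path has weight at least $2^{-j_0}$, so $c(Z\setminus W)=O(c\cdot x)$. Finally, $7|\delta_Z(S)|\ge\Pi(S)\ge f_e(S)/(4\alpha)$, where $\Pi$ is the family of the component containing $e$. □

## 3. Backup Allocation

We use two published results.

- *Steiner network rounding* (Jain [14]). Suppose that $x\in[0,1]^E$ satisfies the cut constraints for given integer edge-connectivity requirements between vertex pairs. Then a subgraph meeting the requirements, of cost at most $2c\cdot x$, can be found in polynomial time.
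- *Forest packing* (Chekuri and Shepherd [9]). Suppose that given vertex pairs are each $2r$-edge-connected in an Eulerian multigraph. Then $r$ edge-disjoint forests, each connecting all these pairs, can be found in polynomial time.

### 3.1. Reduction to Unit Demands

For $Q\subseteq E^p$, the *unit instance* $Q$ has primary edge set $Q$ and all demands equal to $1$. Let $\mathrm{opt}(Q)$ be its optimal cost. Let $\mathrm{lp}(Q)$ be the value of the relaxation used in [7]:
$$\text{(LP1)}\qquad\min c\cdot x\quad\text{s.t.}\quad x(\delta(S)\setminus\{e\})\ge k\ \text{ for all }S\text{ and }e\in Q\cap\delta(S),\qquad x\in[0,1]^E.$$

**Lemma 3.1.** *Suppose that for every unit instance $Q$ we can find a backup of cost at most $\alpha_1\mathrm{lp}(Q)+\alpha_2\mathrm{opt}(Q)$. Then polynomially many such calls give a backup for the original instance of cost at most $\mathrm e\,(\alpha_1+\alpha_2(1+\ln k))\,\mathsf{OPT}$.*

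*Proof.* Choose $\xi\in[0,1)$ uniformly. Put $t_i=\exp(i+\xi)$ and $Q_i=\{e\in E^p:t_i\le u(e)<t_{i+1}\}$. Solve each nonempty unit instance $Q_i$, multiply its backup by the largest demand in $Q_i$, and add the results. The sum is a backup.

Let $b$ be an optimal backup. The indicator vector of $\{a:b_a\ge t_i\}$ is feasible for (LP1) on $Q_i$. Otherwise, failing some $e\in Q_i$ and at most $k-1$ other edges would leave $e$ without a path of sufficient capacity. Also, the vector $\min\{k,\lfloor b_a/t_i\rfloor\}$ is a backup for the unit instance $Q_i$. For each edge $a$,
$$\mathbb E\sum_{i:\,t_i\le b_a}t_{i+1}=\mathrm e\,b_a,\qquad\mathbb E\sum_{i:\,t_i\le b_a}t_{i+1}\min\{k,b_a/t_i\}=\mathrm e\,(1+\ln k)\,b_a.$$
This gives the bound in expectation. The solution depends on $\xi$ only through the partition of $E^p$. There are $O(m)$ such partitions, and we try them all. □

### 3.2. Reduction to a Single Flow

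Fix a unit instance $Q$ and an integer $r$ with $1\le r\le\lceil k/4\rceil$. By Jain's theorem we can find $H\subseteq E$ with $c(H)\le2\,\mathrm{lp}(Q)$ in which the ends of every edge of $Q$ are $k$-edge-connected.

Given a failure set $F$ with $|F|\le k$, call a cut $S$ *light* if $|\delta_H(S)\setminus F|<r$. Call an edge of $F\cap Q$ *hard* if it crosses a light cut. Let $D_F\le k$ be the number of hard edges.

**Lemma 3.2.** *Let $st$ be a hard edge. The ends of any other hard edge can be named $s',t'$ so that no light cut separates $s$ from $s'$ or $t$ from $t'$. In particular, a light cut crossed by one hard edge is crossed by all of them.*

*Proof.* Fix a light cut $S$ containing $s$ but not $t$. Together with any light cut $S_1$, it divides $V$ into four corners. Call a corner *active* if an edge of $Q$ leaves it. At least $k$ edges of $H$ leave an active corner. Three active corners would thus require $3k/2$ edges of $H$ between corners, but there are at most $k+2(r-1)<3k/2$. So only the corners of $s$ and $t$ are active.

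Taking $S_1$ to be a light cut crossed by the other hard edge shows that this edge crosses $S$. Name its ends so that $s'\in S$. For every light $S_1$, the corners of $s'$ and $t'$ are now active. They are therefore the corners of $s$ and $t$, respectively. □

**Lemma 3.3.** *Let $z\in\mathbb Z_{\ge0}^E$. Suppose that $z(\delta(S)\setminus F)\ge D_F$ for every failure set $F$ and every cut $S$ crossed by a hard edge. Then $z+2\lceil k/r\rceil\chi_H$ is a backup for $Q$.*

*Proof.* Double the edges of $H\setminus F$ and apply forest packing. Repeating the forests, we get $k$ forests that each connect all $r$-edge-connected pairs of $H\setminus F$. Together they use each edge at most $2\lceil k/r\rceil$ times. Give each failed primary edge its own forest. An edge that is not hard is restored inside its forest.

If there is a hard edge, fix one, say $st$. The surviving part of $z$ supports an integral $s$–$t$ flow of value $D_F$. Give one unit path to each hard edge. By Lemma 3.2, its forest connects its ends to $s$ and $t$. The union of the forest and the unit path contains the required restoration path. □

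**Lemma 3.4.** *For an integer $q$ with $2\le q\le k+1$, we can find in polynomial time $w\in\mathbb Z_{\ge0}^E$ of cost at most $2q\,\mathrm{lp}(Q)$ such that $w(\delta(S)\setminus F)\ge q-1$ whenever $|F|\le k$ and an edge of $F\cap Q$ crosses $S$.*

*Proof.* Let $x$ be optimal for (LP1), and let $B=\{a:qx_a\ge1\}$. For $a\in B$ put $w_a=\lceil qx_a\rceil\le\min\{q,2qx_a\}$, and replace $a$ by $w_a$ free parallel copies. Between the ends of $e\in Q$, require connectivity $qk+w_e$ if $e\in B$, and $qk$ otherwise. The free copies together with $qx$ on $E\setminus B$ form a fractional solution. Jain's theorem rounds it to values $w_a\in\{0,1\}$ on $E\setminus B$, within the stated cost.

If $e\in F\cap Q$ crosses $S$, then $w(\delta(S)\setminus\{e\})\ge qk-1$. The other failures remove at most $q(k-1)$. □

**Theorem 3.5.** *There is a deterministic polynomial time $2\mathrm e(k+9)$-approximation for backup allocation with linear costs.*

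*Proof.* Take $q=k+1$ and $r=\lceil k/4\rceil$. By Lemmas 3.3 and 3.4, $w+8\chi_H$ is a backup for $Q$ of cost at most $(2k+18)\,\mathrm{lp}(Q)$. Apply Lemma 3.1. □

### 3.3. A Stronger Relaxation

The relaxation (LP1) does not count how many demands cross a cut. Call $(S,F)$ *admissible* if $F\subseteq\delta(S)$, $|F|\le k$ and $|\delta_H(S)\setminus F|<r$. Consider
$$\text{(LP2)}\qquad\min c\cdot y\quad\text{s.t.}\quad y(\delta(S)\setminus F)\ge|F\cap Q|\ \text{ for all admissible }(S,F),\qquad y\ge0.$$
Every backup for $Q$ is feasible, so the value is at most $\mathrm{opt}(Q)$. The next lemma, with $p=0$, provides a separation oracle.

**Lemma 3.6.** *Given $e\in Q$, a vector $y\ge0$ and nonnegative weights $p$ on vertex pairs, we can minimize*
$$y(\delta(S)\setminus F)+p(S)-|F\cap Q|$$
*over the admissible pairs with $e\in F$ in time $m^{O(r)}$.*

*Proof.* Let $e=st$. Fix $k$ edge-disjoint $s$–$t$ paths in $H$, directed from $s$ to $t$. Let $(S,F)$ be optimal, with $s\in S$. We have $k\le|\delta_H(S)|<k+r$, and the path edges leaving $S$ outnumber those entering $S$ by exactly $k$. Hence each of the following sets has fewer than $r$ members:

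- the edges of $\delta_H(S)$ that lie on no path or that enter $S$;
- the edges of $\delta_H(S)\setminus F$;
- the edges of $F\setminus H$.

Let $X$ be their union together with $e$. Guess $X$, the set $X\cap F$, and the side of the cut containing each end of an edge of $X$. There are $m^{O(r)}$ guesses.

Consider the sets $S'$ that place these ends as guessed, such that every edge of $\delta_H(S')\setminus X$ is a path edge leaving $S'$. They all have the same value of $|\delta_H(S')|$. So for the correct guess, each forms an admissible pair with $F'=(X\cap F)\cup(\delta_H(S')\setminus X)$, and $(S,F)$ is among these pairs. Up to a constant, the objective is
$$y\big(\delta(S')\setminus(H\cup X)\big)+p(S')-\sum_{\text{path edges }(u,v)\in Q\setminus X}\big(\mathbf 1_{S'}(u)-\mathbf 1_{S'}(v)\big).$$
This is a cut function plus a linear function, and the restrictions on $S'$ can be enforced by arcs of infinite capacity. One minimum cut computation minimizes it. Return the best admissible pair over all guesses. □

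Let $k\ge2$, $\rho=\lceil\sqrt k\rceil$ and $\Delta=\rho k$. The algorithm for a unit instance is as follows.

- Solve (LP2), obtaining $y$. Let $W=H\cup\{a:y_a\ge1/\rho\}$. Let $x=\rho y$ outside $W$ and $x=0$ on $W$.
- For $e\in Q$, let $f_e(S)$ be the maximum of
$$\rho\,\big(|F\cap Q|-y(\delta_W(S)\setminus F)\big)^+$$
over the admissible pairs $(S,F)$ with $e\in F$, or $0$ if there is none. Obtain $Z$ from Theorem 2.5.
- Obtain $w$ from Lemma 3.4 with $q-1=\min\{k,\lceil2\kappa k\log\Delta/\rho\rceil\}$.
- Let $\bar y_a=\lceil y_a\rceil$ on $W$ and $\bar y_a=0$ elsewhere. Put
$$z=\bar y+\chi_Z+w+\lceil k/r\rceil\chi_H,$$
and output $z+2\lceil k/r\rceil\chi_H$.

**Lemma 3.7.** *The algorithm runs in expected time $m^{O(r)}$ and outputs a backup for $Q$ of cost*
$$O(k/r+\sqrt k\log k)\,\mathrm{lp}(Q)+O(\sqrt k)\,\mathrm{opt}(Q).$$

*Proof.* We first check the hypotheses of Theorem 2.5. Clearly $x\le1$ and $f_e\le\Delta$, and the ends of each $e\in Q$ are connected in $W$. Lemma 3.6, applied to $p/\rho$ and the restriction of $y$ to $W$, gives (R2).

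For (R1), let $F$ attain a positive value $f_e(S)$. Let $S'$ be crossed by $e$, with $\delta_W(S')\subseteq\delta_W(S)$. Both $S$ and $S'$ are light for $F$. All edges of $F\cap Q$ are therefore hard, and by Lemma 3.2 they all cross $S'$. The constraint of (LP2) for $(S',F\cap\delta(S'))$ gives
$$|F\cap Q|\le y(\delta(S')\setminus F)\le y(\delta_W(S)\setminus F)+x(\delta(S'))/\rho,$$
which is (R1).

Next we verify the hypothesis of Lemma 3.3. Fix a failure set $F$ and a cut $S$ crossed by a hard edge $e$. If $S$ is not light, the term $\lceil k/r\rceil\chi_H$ leaves capacity at least $k$ across it. If $|\delta_Z(S)|\ge2k$, so does $\chi_Z$.

In the remaining case, $(S,F\cap\delta(S))$ is admissible and all $D_F$ hard edges cross $S$. Therefore
$$\rho\,\big(D_F-y(\delta_W(S)\setminus F)\big)\le f_e(S)\le2\kappa k\log\Delta.$$
The surviving part of $\bar y$ thus falls short of $D_F$ by at most $q-1$, and $w$ supplies the difference.

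For the cost, we have $c(W)\le c(H)+\rho\,c\cdot y$, $c\cdot\bar y\le c\cdot y+c(W)$ and $c(Z)\le c(W)+O(\rho)\,c\cdot y$. The terms $w$ and $\chi_H$ together cost $O(q+k/r)\,\mathrm{lp}(Q)$. □

**Theorem 3.8.** *For all integers $k\ge2$ and $r\ge1$, there is a randomized algorithm for backup allocation with linear costs that runs in expected time $m^{O(r)}$ and always returns a backup of cost $O(k/r+\sqrt k\log k)\,\mathsf{OPT}$.*

*Proof.* Replace $r$ by $\min\{r,\lceil k/4\rceil\}$ and combine Lemmas 3.1 and 3.7. □

## 4. Hardness of Approximation

The *Almost-Exponential Time Hypothesis* states that, for every $\gamma>0$, no deterministic algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\gamma}})$. Under this hypothesis, Manurangsi [17, Theorem 1] proved the following for every $\varepsilon\in(0,1)$. Given an $n$-vertex graph and an integer $\omega$, no polynomial time algorithm distinguishes the case that the graph has an $\omega$-clique from the case that every $\omega$-vertex subgraph has density at most $2^{-(\log n)^{1-\varepsilon}}$.

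**Theorem 4.1.** *Assume the Almost-Exponential Time Hypothesis, and let $k$ be part of the input. For every fixed $\varepsilon\in(0,1)$, backup allocation has no deterministic polynomial time $2^{(\log k)^{1-\varepsilon}}$-approximation, even with unit demands.*

*Proof.* Take an instance of Manurangsi's problem with vertex set $V_0$, $|V_0|=n$ large, and gap $g=2^{(\log n)^{1-\varepsilon/2}}$. Let it have $\mu$ edges. We may assume $\omega\ge2$ and $\mu\ge p$, where $p=\binom\omega2$. In the sparse case, averaging over $\omega$-subsets shows that every set spanning at least $p$ edges has at least $\Lambda=\omega\sqrt{g/2}$ vertices.

Put $D=n^2$ and $k=D+3\mu-p$. The network has the vertices of $V_0$, two vertices $s,t$, and a vertex $z_f$ for each edge $f$ of the graph. Its *free* edges, of cost zero, are:

- $D$ parallel edges $st$, which are the primary edges and have unit demand;
- an edge $sz_f$ for each $f$;
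- a path $s,v,z_f,t$ of three new edges for each $f$ and each end $v$ of $f$.

Each $v\in V_0$ also has $D$ parallel *paid* edges to $t$, of cost $c_v$.

Consider a cut $S$ with $s\in S$ and $t\notin S$, and let $U=S\cap V_0$. Of the seven free edges belonging to $f$, three cross $S$ if $z_f\notin S$. Two cross if $z_f$ and both ends of $f$ lie in $S$, and at least four cross otherwise. So if at most $k$ free edges cross $S$, then $U$ spans at least $p$ edges.

Now suppose that a failure set destroys all free edges across $S$. Then $U$ spans at least $p$ edges, and at most $\mu\le D$ paid edges fail. Since $|U|\ge2$, the instance is feasible. In the sparse case $|U|\ge\Lambda$. We then obtain a backup by placing capacity $D$ on each free edge, and capacity $1$ on $\lceil2D/\Lambda\rceil$ paid edges at each $v$. Hence $\mathsf{OPT}\le3Dc(V_0)/\Lambda$ in that case.

Run the supposed algorithm, and round its capacities down. Let $y_v$ be the total capacity on the paid edges at $v$, truncated at $D$. Since $k\le3n^2$, the ratio is at most $\Lambda/(6\omega)$. In the sparse case, therefore,
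$$\sum_vc_vy_v\le Dc(V_0)/(2\omega).\tag{4.1}$$
If instead $U$ is an $\omega$-clique, some cut with $S\cap V_0=U$ has exactly $k$ free edges. Failing them shows that $\sum_{v\in U}y_v\ge D$.

Start with all $c_v=1$. Repeat the experiment $T=\lceil6\omega\ln n\rceil$ times, each time multiplying $c_v$ by $1+y_v/D$. In the sparse case, (4.1) holds in every round. Suppose it holds in every round although there is a clique $U$. Then $c(V_0)$ grows by a factor of at most $1+1/(2\omega)$ per round, while $\prod_{v\in U}c_v$ at least doubles. This gives $2^{T/\omega}\le n\exp(T/(2\omega))$, which is false because $\ln2-1/2>1/6$. So testing (4.1) distinguishes the two cases. □

## 5. Conclusions

For fixed $k$, backup allocation can be approximated within $O(\sqrt k\log k)$. Theorem 4.1 does not apply to fixed $k$, so a ratio independent of $k$ remains possible in that setting. Can such a ratio be achieved? When $k$ is part of the input, is there a polynomial time $k^{1-\delta}$-approximation for some $\delta>0$? Can the ratio $4\mathrm e$ for a single failure be improved?

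## Appendix A. Proof of Lemma 2.1

Call the vertices of $T$ *sites*. Write $d$ for the distance in $\Gamma$, and put $\xi=\eta/9$. Initially $\Sigma=T$. If $\tau$ is smaller than every distance between distinct sites, or if $\eta\tau\ge L$, then (a) and (b) hold with $N_\tau=\emptyset$.

Divide the other scales into $O(\log(2/\eta))$ sequences in which consecutive scales differ by a factor of at least $5/\xi$. We process each sequence separately, in increasing order.

We maintain an abstract metric tree $B$, with a map into $\Sigma$ that preserves the lengths of paths. Initially $B=T$. When scale $\tau$ begins, every site will be within $\xi\tau$ of the image of $B$, measured along $\Sigma$. For points of $B$, the distance $d$ refers to their images.

*Trimming.* Root $B$. Let $B'$ consist of the root and the points that have a descendant at tree distance at least $\tau$. Let $\Lambda_\tau$ be the length removed. Every point of $B$ is within tree distance $\tau$ of $B'$. Each leaf of $B'$ other than the root has its own removed path of length $\tau$. Hence $B'$ has $O(1+\Lambda_\tau/\tau)$ *special* points, meaning the root, the leaves and the branch points.

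Call a point of $B'$ *plain* if its tree distance from every special point exceeds $3\tau$. Around a plain point $p$, the tree ball $I_p$ of radius $3\tau$ in $B'$ is a segment.

*Shortcuts.* A *shortcut* is a pair of plain points $p,q$ with
$$d(p,q)\le2\tau\qquad\text{and}\qquad d_{B'}(p,q)>d(p,q)+\xi\tau.$$
Choose a maximal family of shortcuts in which ends of different shortcuts have tree distance greater than $6\tau$. Let its size be $\nu_\tau$.

Process the chosen shortcuts in turn. For $p,q$, add a shortest path between their images to $\Sigma$, and attach a copy of it to the tree. Then delete a segment as follows.

- If $q\in I_p$, delete the open segment between $p$ and $q$.
- Otherwise, the previous tree path from $p$ to $q$ begins with one half of $I_p$. Delete the interior of that half.

Earlier shortcuts have neither removed any part of $I_p$ nor attached anything to it. So the result is again a tree, shorter by at least $\xi\tau$. The final tree is $B$ for the next scale. Every site is within $(\xi+1+3)\tau\le5\tau$ of it along $\Sigma$, as required.

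*The set $N_\tau$.* Cover the following three sets by balls of radius $\xi\tau$, and let $N_\tau$ consist of the images of the centers.

- The points of $B'$ that are not plain. This takes $O((1+\Lambda_\tau/\tau)/\xi)$ balls.
- The points of the untrimmed tree at tree distance greater than $\xi\tau$ from $B'$. Take a maximal $\xi\tau$-separated subset in the tree metric. The open tree balls of radius $\xi\tau/2$ around its members are disjoint and were removed by trimming. So there are at most $2\Lambda_\tau/(\xi\tau)$ members.
- The plain points within tree distance $6\tau$ of an end of a chosen shortcut. For each end these lie on one segment, so $O(\nu_\tau/\xi)$ balls suffice.

Along one sequence, the total decrease in the length of $B$ gives $\sum_\tau(\Lambda_\tau+\xi\tau\nu_\tau)\le L$. Also $\sum_\tau\tau=O(L/\eta)$. Thus $\Sigma$ grows by $O(L/\eta)$, and $\sum_\tau\tau|N_\tau|=O(L/\eta^2)$. Summing over the sequences gives the stated bound.

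*Properties (a) and (b).* By the choice of $N_\tau$, a $\tau$-regular site $v$ is within $2\xi\tau$, along $\Sigma$, of a plain point $p_v$ whose tree distance from all ends of chosen shortcuts exceeds $6\tau$.

Let $u,v$ be $\tau$-regular with $d(u,v)\le\tau$. Then $d(p_u,p_v)\le d(u,v)+4\xi\tau\le2\tau$. By maximality, $p_u,p_v$ is not a shortcut, so
$$d_{B'}(p_u,p_v)\le d(u,v)+5\xi\tau.$$
Hence $\Sigma$ joins $u$ and $v$ within length $d(u,v)+9\xi\tau$, which is (a).

The same inequality shows that $p_v\in I_{p_u}$. A set of $\tau$-regular sites of diameter at most $\tau$ therefore lies within $2\xi\tau$ of the image of one segment of length $6\tau$. This gives (b). □
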